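# Inference for Canonical Directions with Partially Paired Data in Proportional and Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which variables enter a canonical direction requires a test for its coefficients. For $n$ Gaussian pairs supplemented by unpaired observations, Tran and Li (2026) gave a Wald test that is valid when the dimensions of the two views satisfy $p+q=o(n)$. We remove this restriction. First, we construct a statistic whose null distribution is $\chi_1^2$, with error $n^{-1/2}$ up to logarithms, for $p+q\le(1-\delta)n$ and any unpaired sample sizes. The marginal covariances and the rank are arbitrary, and a gap in the sample spectrum replaces the population eigengap. When $p+q=o(n)$, the statistic is asymptotically equivalent to that of Tran and Li. Second, with enough unpaired observations of the larger view, we obtain a valid and consistent test when $pq\le c_0n^2$ and $\max(p,q)=o(n^2)$. The order $pq\asymp n^2$ cannot be improved by any test.

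## 1 Introduction

Canonical correlation analysis (CCA) summarizes the dependence between two groups of variables by pairs of weight vectors (Hotelling, 1936). To interpret the leading pair, one has to decide which weights are nonzero. In many studies some units are measured on one view only, and the number of variables is not small compared with the number of complete pairs.

Formally, the data are $n$ Gaussian pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, with $N_X$ further copies of $X$ and $N_Y$ further copies of $Y$. Theorem 3.1 of Tran and Li (2026) gives a $\chi_1^2$ test for a zero coefficient of the leading direction. It assumes a well-conditioned covariance, a population eigengap, and $d=p+q=o(n)$.

Two obstacles appear beyond this range. The sample direction is inconsistent, so an expansion around the population covariance gives the wrong variance. The fitted augmentation also becomes correlated, at first order, with the direction it is meant to correct.

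**Contributions.** First, Theorem 3.1 gives a Wald test for $d\le(1-\delta)n$, with a finite-sample error bound that is uniform in $N_X,N_Y$. It keeps the local power of the Tran–Li test in their regime. Second, Corollary 3.2 controls the level without any eigengap assumption. Third, Theorem 3.3 shows that unpaired data extend the range of inference to $pq\le c_0n^2$, so one view may have far more variables than there are pairs. Proposition 3.4 shows that this order is optimal.

**Inference for CCA.** Anderson (1999) treats fixed dimension, Kessler and Levina (2023) propose a bootstrap, and Laha et al. (2023) assume sparsity. In proportional dimension with paired data, Bao et al. (2019) locate the outlying sample correlations. Bykhovskaya and Gorin (2023) and Pu, Zhang and Hu (2026) find limits and fluctuations of the angles between sample and population canonical variables or directions. In rank one, rotation invariance converts such limits into a null law for a coefficient. That argument does not cover a general spectrum or an augmented estimator.

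We isolate the leading population pair by a Schur complement, following Bykhovskaya and Gorin and, for principal components, Paul (2007). Our estimator of the leading correlation is a version of the master equation of Bykhovskaya and Gorin. Dividing by an estimated overlap is also used for principal components by Koltchinskii, Löffler and Nickl (2020).

**CCA with partially paired data.** Yamada (2013) studies maximum likelihood in fixed dimension. The closest work is Tran and Li (2026), whose augmentation is our starting point. Our lower bound adapts the second-moment argument of Ramdas et al. (2016) for independence testing.

**Semi-supervised inference.** Unlabeled data are commonly used as control variates, as in Zhang, Brown and Cai (2019). Here the control variate is fitted in high dimension and carries part of the signal. We estimate and remove that part.

## 2 Setup and background

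### 2.1 Preliminaries

The pairs are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$. The unpaired observations have the same marginal laws, and all sampling units are independent. Put
$$m=\min(p,q),\qquad n_X=n+N_X,\qquad \gamma_X=N_X/n_X,$$
and define $n_Y,\gamma_Y$ likewise.

The population canonical triplets are $(u_\ell^*,v_\ell^*,\lambda_\ell)$, and those of the paired sample covariance $\widehat\Sigma$ are $(\widehat u_\ell,\widehat v_\ell,\widehat\lambda_\ell)$. Canonical variates have unit variance, and correlations with index above $m$ are zero. Write $\lambda=\lambda_1$.

For a deterministic $h\ne0$ we test
$$H_0:\ \theta:=h^\top u_1^*=0 .$$
A coordinate corresponds to $h\propto e_j$. Our statistics do not depend on the scale of $h$, so we normalize $h^\top\Sigma_X^{-1}h=1$. Hypotheses on $v_1^*$ are defined in the same way. Throughout, $\delta\in(0,1)$ is fixed, and $c,C>0$ depend only on $\delta$.

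**Assumption 2.1.** We have $d\le(1-\delta)n$, $\lambda_1\le1-\delta$, and
$$\Pr(\widehat\lambda_1-\widehat\lambda_2\ge\delta)\ge n^{-1/2}.$$
If $m=1$, we also have $\lambda_1\ge\delta$.

The conditions of Tran and Li imply this assumption for some $\delta$ and all large $n$.

The assumption also reaches the spectral threshold. Suppose there are finitely many fixed nonzero correlations, $p/n\to c_1>0$, $q/n\to c_2>0$ and $c_1+c_2<1$. By Bao et al. (2019), it then holds for some $\delta$ whenever $\lambda_1>\lambda_2$ and $\lambda_1^4>c_1c_2/\{(1-c_1)(1-c_2)\}$. At or below this threshold, no sample correlation leaves the bulk.

### 2.2 Augmentation with semi-paired data

Let $Z$ be the $(n_X+n_Y)\times d$ block-diagonal matrix whose blocks hold all observations of $X$ and of $Y$. Paired rows are divided by $\sqrt n$, and unpaired rows by $\sqrt{n_X}$ or $\sqrt{n_Y}$.

On $\mathbb R^{n_X+n_Y}$, let $\mathsf A$ project onto the paired entries. Let $\mathsf B$ exchange the two entries of each pair and annihilate unpaired entries. Let $\gamma$ multiply the two views by $\gamma_X$ and $\gamma_Y$. With $z=\widehat\lambda_1$, set
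$$\mathsf H=z\mathsf A-\mathsf B,\qquad \mathsf L=\mathsf A+z\gamma\mathsf B,\qquad \mathsf D=(1-z^2)(I-\mathsf A-\gamma\mathsf A).$$
Italic letters denote the corresponding $d\times d$ matrices, such as $A=Z^\top\mathsf AZ$. Thus $A+B=\widehat\Sigma$, and $D/(1-z^2)$ holds the pooled minus the paired marginal covariances. Define
$$w_1=(\widehat u_1,\widehat v_1),\qquad G=(H+\tfrac12Aw_1w_1^\top A)^{-1}-\tfrac12w_1w_1^\top,\qquad w_2=L^{-1}Dw_1,\qquad w_3=GBw_2 .$$
The matrix $G$ is a reduced resolvent: $GH=I-\frac12w_1w_1^\top A$.

Pad $h$ with zeros to a vector in $\mathbb R^d$. In the sample canonical basis, $G,B,L$ split into blocks of size at most two. Multiplying these blocks shows that the non-leading directions contribute
$$\sum_{\ell=2}^m(h^\top\widehat u_\ell)\,
\frac{\widehat\lambda_\ell^2(1-\gamma_Yz^2)\,\widehat u_\ell^\top f_X+z\widehat\lambda_\ell(1-\gamma_X\widehat\lambda_\ell^2)\,\widehat v_\ell^\top f_Y}{(z^2-\widehat\lambda_\ell^2)(1-\gamma_X\gamma_Yz^2\widehat\lambda_\ell^2)}\tag{2.1}$$
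to $h^\top GBL^{-1}f$, for any $f=(f_X,f_Y)$. Hence $h^\top w_3$ is the one-step correction of Tran and Li, up to a multiple of $h^\top w_1$.

Their statistic $W^{\rm TL}$ fails in proportional dimension. Take $q=1$, $N_X=N_Y=0$, fixed $\lambda\in(0,1)$ and $p/n\to c_1\in(0,1)$. Then
$$W^{\rm TL}=\frac{nz^2\widehat u_{1j}^2}{(1-z^2)\{(\widehat\Sigma_X^{-1})_{jj}-\widehat u_{1j}^2\}}.$$
Under the null, this is the squared regression $t$-statistic times $\{1+o_p(1)\}n/(n-p)$. Its limit is $\chi_1^2/(1-c_1)$. At $c_1=1/2$, a nominal 5% test has limiting size about 17%.

## 3 Methods

### 3.1 One-step estimator

The vector $w_i$ contains the population directions with the unknown coefficients
$$a_i=(a_{iX},a_{iY})=(u_1^{*\top}\Sigma_Xw_{iX},\ v_1^{*\top}\Sigma_Yw_{iY}).$$
We estimate $\lambda$ and $\mathbf a=(a_1,a_2,a_3)\in\mathbb R^6$. For $k\in\{p,q\}$ let
$$g_k(x)=\frac1n\sum_{\ell=2}^k\frac{1-\widehat\lambda_\ell^2}{x^2-\widehat\lambda_\ell^2},$$
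and define
$$s_X=x\Big(1-\frac{p-1}n-g_q\Big),\qquad s_Y=x\Big(1-\frac{q-1}n-g_p\Big),\qquad s_0=1-\frac{p-1}n-x^2g_q.\tag{3.1}$$
Evaluating these functions and their derivatives at $x=z$, put
$$\widetilde\lambda=\frac{\sqrt{s_Xs_Y}}{s_0},\qquad
\omega=\frac2{s_X'/s_X+s_Y'/s_Y-2s_0'/s_0},\qquad
\widetilde a_1=\big(\sqrt{\omega/s_X},\sqrt{\omega/s_Y}\big).\tag{3.2}$$

To estimate $a_2$ and $a_3$, we write the equations for $\mathbf w=(w_1,w_2,w_3)$ as one system. Let $\nu=w_1^\top Bw_2/2$, $\mathbf Z=I_3\otimes Z$, and
$$\mathsf K=\begin{pmatrix}\mathsf H&0&0\\-\mathsf D&\mathsf L&0\\ \nu\mathsf A&-\mathsf B&\mathsf H\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G&0&0\\L^{-1}DG&L^{-1}&0\\G(BL^{-1}D-\nu A)G&GBL^{-1}&G\end{pmatrix}.$$
Put $\Psi=I-\mathbf Z\mathbf G\mathbf Z^\top\mathsf K$. Let $\mathsf N$ have $\mathsf A$ in block $(1,3)$ and zeros elsewhere. By construction,
$$\mathbf Z^\top\mathsf K\mathbf Z\mathbf w=0,\qquad \mathbf w^\top\mathbf Z^\top\mathsf N\mathbf Z\mathbf w=w_1^\top Aw_3=0.\tag{3.3}$$

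Let $I_X,I_Y$ project onto the two views. For a matrix $\mathsf F$ on $\mathbb R^{n_X+n_Y}$, define the $2\times2$ matrix
$$\langle\mathsf F\rangle_r=\big(\operatorname{tr}(I_k\mathsf FI_l\mathsf C_r)\big)_{k,l\in\{X,Y\}},\qquad
\mathsf C_r=n^{-1}\{\mathsf A+r\mathsf B+(I-\gamma)(I-\mathsf A)\}.$$
For a $3\times3$ block matrix, apply the bracket to each block. Let $\widetilde{\mathbf a}$ minimize
$$\big|\langle\mathsf K\Psi\rangle_{\widetilde\lambda}\,\mathbf b\big|^2+\big(\mathbf b^\top\langle\Psi^\top\mathsf N\Psi\rangle_{\widetilde\lambda}\,\mathbf b\big)^2
\quad\text{over }\mathbf b=(\widetilde a_1,b_2,b_3).\tag{3.4}$$
Only the first block row of $\Psi^\top\mathsf N\Psi$ is nonzero. So (3.4) is a linear least-squares problem in four unknowns.

For an augmentation weight $t\in[0,1]$, the estimator is
$$\widehat\theta(t)=\mathbf h_t^\top\mathbf w,\qquad
\mathbf h_t=\widetilde a_{1X}^{-1}\big((1-t\,\widetilde a_{3X}/\widetilde a_{1X})h,\ 0,\ th\big).$$
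The choice $t=0$ uses the paired data only.

### 3.2 Variance and test statistic

Define
$$\mathbf r_t=\mathsf K^\top\mathbf Z\mathbf G^\top\mathbf h_t,\qquad
\widehat\sigma^2(t)=n\,\widetilde{\mathbf a}^\top\langle\mathbf r_t\mathbf r_t^\top\rangle_{\widetilde\lambda}\,\widetilde{\mathbf a}.$$
Let $\widehat t$ minimize the quadratic $\widehat\sigma^2(t)+t^2/\log n$ on $[0,1]$. With $\widehat\theta=\widehat\theta(\widehat t)$ and $\widehat\sigma=\widehat\sigma(\widehat t)$, the test statistic is
$$W=n\widehat\theta^2/\widehat\sigma^2 .$$
It does not depend on the sign of $w_1$. If a formula is undefined, we set the statistic to zero. All traces reduce to $d\times d$ moment matrices, so the cost is $O(n_Xp^2+n_Yq^2+d^3)$, with no resampling.

### 3.3 Asymptotic analysis

**Theorem 3.1 (Limiting distribution).** *Let Assumption 2.1 hold, let $N_X,N_Y\ge0$ be arbitrary, and orient $w_1$ so that $\widehat u_1^\top\Sigma_Xu_1^*\ge0$.*

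*(a) With $\Phi$ the standard normal distribution function,*
$$\sup_s\big|\Pr\{\sqrt n(\widehat\theta-\theta)/\widehat\sigma\le s\}-\Phi(s)\big|\le C(n^{-1/2}+|\theta|)\log^Cn .$$
*In particular, under $H_0$,*
$$\sup_s\big|\Pr(W\le s)-\Pr(\chi_1^2\le s)\big|\le Cn^{-1/2}\log^Cn .$$

*(b) For every $\theta$, with probability at least $1-Cn^{-1/2}$,*
$$|\widehat\theta-\theta|\le Cn^{-1/2}\log^Cn,\qquad\widehat\sigma\le\widehat\sigma(0)\le C.$$

*(c) Suppose that $\Sigma$ has eigenvalues bounded away from zero and infinity, $\lambda_1^2-\lambda_2^2$ is bounded below, and $d=o(n)$. If $h\propto e_j$ and $\theta=O(n^{-1/2})$, then $W-W^{\rm TL}\to0$ in probability.*

Parts (a) and (c) recover the $\chi_1^2$ limit of Tran and Li. By (b), the standard error does not exceed its paired-only counterpart.

Part (a) also gives confidence intervals for the oriented coefficient whenever $|\theta|\log^Cn\to0$. Inverting the tests with $h\propto e_j-re_k$ gives confidence sets for ratios $u_{1j}^*/u_{1k}^*$ of any size.

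**Corollary 3.2 (No eigengap).** *Let $m\ge2$, $d\le(1-\delta)n$ and $\lambda_1\le1-\delta$. Reject when both $W>\chi^2_{1,1-\alpha}$ and $\widehat\lambda_1-\widehat\lambda_2\ge\delta$. Under $H_0$, the rejection probability is at most $\alpha+Cn^{-1/2}\log^Cn$.*

Indeed, either Assumption 2.1 holds, or the second requirement is met with probability below $n^{-1/2}$.

### 3.4 When do unpaired observations allow higher dimensions?

If $d>n$, the leading paired sample correlation equals one. Unpaired data remove this obstruction.

Label the views so that $q\le p$. Let $\mathbb X\in\mathbb R^{n_X\times p}$ hold all observations of $X$, paired rows first. Let $\mathbb Y\in\mathbb R^{n\times q}$ hold the paired observations of $Y$. Divide both by $\sqrt n$, and let $\Pi$ and $Q$ project onto their column spaces. Put $J=[I_n\ \ 0]$, $\kappa=1-p/n_X$, and
$$P=\frac{n_X}nJ\Pi J^\top-\frac pnI,\qquad R=J(I-\Pi),\qquad T=RR^\top=\kappa I-\frac n{n_X}P .$$

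In this subsection and Appendix C, the symbols $z,G,s_X,s_Y,s_0$ denote the following analogues of the earlier quantities. Let $z$ be the top eigenvalue of $QPQ$ on the range of $Q$, with unit eigenvector $f$. Let $G$ be the Moore–Penrose inverse of $Q(z-P)Q$, and put $F=(I+GP)(I-Q)$. With $\operatorname{tr}_n=n^{-1}\operatorname{tr}$, set
$$s_X=\kappa-\operatorname{tr}_n(GT),\qquad s_Y=\operatorname{tr}_n\{(I-Q)(z-P)F\},\qquad s_0=\operatorname{tr}_n(FT).$$

For a hypothesis on $u_1^*$, define
$$k=\mathbb X(\mathbb X^\top\mathbb X)^{-1}h,\qquad \ell=\frac{n_X}nJk,\qquad \phi=R^\top G\ell-k,\qquad\psi=F^\top\ell .$$
For a hypothesis on $v_1^*$, define
$$\ell=\mathbb Y(\mathbb Y^\top\mathbb Y)^{-1}h,\qquad\phi=R^\top G\ell,\qquad\psi=F^\top\ell-\ell .$$
Up to scale, $\ell^\top f$ is the fitted contrast from CCA with the pooled covariance of $X$. The statistic is
$$W^{\rm pool}=(\ell^\top f)^2\,
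\frac{\operatorname{tr}(G^2T)/s_X+2\operatorname{tr}(F^\top GT)/s_0+\operatorname{tr}(F^\top F)/s_Y}{|\phi|^2/s_X+2\psi^\top J\phi/s_0+|\psi|^2/s_Y}.\tag{3.5}$$

**Theorem 3.3 (More variables than pairs).** *There is $c_0=c_0(\delta)>0$ with the following property. Suppose that*
$$\lambda_1\le1-\delta,\qquad\lambda_1^2-\lambda_2^2\ge\delta,\qquad q\le p\le(1-\delta)(n+N_X),\qquad pq\le c_0n^2,$$
*and put $\varepsilon=\sqrt{n+p}/n$. Under a null hypothesis on either view,*
$$\sup_s\big|\Pr(W^{\rm pool}\le s)-\Pr(\chi_1^2\le s)\big|\le C\varepsilon\log^C(1/\varepsilon).$$
*If instead $|\theta|/\varepsilon\to\infty$, then $W^{\rm pool}\to\infty$ in probability.*

The error tends to zero when $p=o(n^2)$, which is automatic if $q\to\infty$. For example, the theorem covers $p=n^{3/2}$, $q=o(\sqrt n)$ and $N_X=2p$.

**Proposition 3.4 (Optimality of the order).** *Let $p,q\ge2$, $\Sigma_X=I_p$, $\Sigma_Y=I_q$, and let $N_X,N_Y$ be arbitrary. Suppose a test has level $\alpha$ over the models*
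$$\Sigma_{XY}=\tfrac14e_1e_1^\top+\tfrac12uv^\top,\qquad |u|=|v|=1,\quad u\perp e_1,\quad v\perp e_1,$$
*in all of which $u_{11}^*=v_{11}^*=0$. Then its power at $\Sigma_{XY}=\frac14e_1e_1^\top$, where $u_{11}^*=v_{11}^*=1$, is at most*
$$\alpha+2n/\sqrt{(p-1)(q-1)}.$$

All these models are well conditioned and have a fixed eigengap. So no uniformly valid test is consistent when $pq/n^2\to\infty$, even with unlimited unpaired data.

## 4 Discussion

The condition $d=o(n)$ is a limitation of the plug-in calibration. After the shrinkage and the variance are corrected, Wald inference remains valid in proportional dimension down to the spectral threshold. With enough unpaired data, the limiting order is $pq\asymp n^2$.

Several questions remain. The proofs use Gaussianity, and no simulations are reported. We do not identify the best constant $c_0$ or prove efficiency in proportional dimension. Our intervals for a single coefficient do not cover standardized coefficients of order one.

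## A Technical lemmas and derivations

All statistics are invariant under invertible linear maps of each view, with $h$ transformed accordingly. We therefore take $\Sigma_X=I$, $\Sigma_Y=I$, and $\Sigma_{XY}$ diagonal with entries $\lambda_\ell$. Then $h=\theta e_1+h_\circ$ is a unit vector, with $h_\circ\perp e_1$.

Let $\xi,\eta$ be the first columns of the scaled data matrices of the two views. They are independent of the $\sigma$-field $\mathcal F$ generated by the other columns.

Put $\varepsilon=\sqrt{n+\max(p,q)}/n$, which we may assume small. Under Assumption 2.1, $\varepsilon\asymp n^{-1/2}$. Write $U\prec r$, or $U=O_\prec(r)$, if
$$|U|\le Cr\log^C(1/\varepsilon)$$
outside an event of probability $C\varepsilon$. We discard finitely many events of this probability without further mention. Matrix norms are operator norms unless marked otherwise.

### A.1 Probabilistic tools

**(T1)** The singular values of an $N\times k$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt k+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

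**(T2)** An $r$-Lipschitz function of a standard Gaussian vector is within $rs$ of its median with probability at least $1-2e^{-s^2/2}$. We apply this to Lipschitz extensions of functions defined on a set of high probability.

**(T3)** Let $\Gamma$ have $k$ columns and i.i.d. $N(0,\Omega)$ rows, where $\|\Omega\|\le2$. For fixed $M$, with probability at least $1-2e^{-s}$,
$$\|\Gamma^\top M\Gamma-\operatorname{tr}(M)\Omega\|\le C\{\|M\|_{\rm F}\sqrt{k+s}+\|M\|(k+s)\}.$$
This is the Hanson–Wright inequality combined with a net (Vershynin, 2018).

**(T4)** Let $\varphi(x)$ be a $C^1$ family of centered Gaussian polynomials of degree at most two, indexed by an interval of bounded length. Suppose $\varphi(x)$ and $\varphi'(x)$ have standard deviation at most $r$. Then $\|\sup|\varphi|\|_{L^k}\le Ckr$ for $k\ge2$, and hence $\sup|\varphi|\prec r$. This follows from hypercontractivity (Janson, 1997) and $\sup|\varphi|\le|\varphi(x_0)|+\int|\varphi'|$.

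**(T5)** A family of matrices converges strongly if the normalized traces and norms of all its $*$-polynomials converge to those of a family in a $C^*$-algebra with a faithful trace. A normalized GOE matrix and a strongly convergent deterministic family converge strongly jointly, almost surely (Fan, Sun and Wang, 2021, Section 4.2 of the arXiv version). In particular, the two smallest eigenvalues of a self-adjoint polynomial in them have the same limit.

### A.2 A sample gap comes from the leading population pair

Let $\mu_2\ge\dots\ge\mu_m$ be the sample canonical correlations after $\xi$ and $\eta$ are deleted, with $\mu_\ell=0$ for $\ell>m$.

**Lemma A.1.** *Under Assumption 2.1 and for $n\ge C$, we have $\lambda\ge c$. There is a deterministic $\bar z$ such that $\widehat\lambda_1-\bar z\prec\varepsilon$ and, with probability at least $1-Ce^{-cn}$,*
$$\max(\widehat\lambda_2,\mu_2)\le\bar z-c .$$

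*Proof.* By (T1), $cI\preceq\widehat\Sigma\preceq CI$ with probability $1-Ce^{-cn}$. On this set, canonical correlations are Lipschitz in $\widehat\Sigma$ by Weyl's inequality. By (T2), they concentrate at scale $n^{-1/2}$ around deterministic centers. The assumption forces the centers of $\widehat\lambda_1$ and $\widehat\lambda_2$ to differ by at least $\delta/2$. This settles the case $m=1$.

For $m\ge2$, let $\mu$ denote either $\mu_2$ or, in a model with $\lambda_1=\lambda_2$, the correlation $\widehat\lambda_1$. We claim that
$$(\mu-\widehat\lambda_2)_+\to0\quad\text{in probability}\tag{A.1}$$
along every sequence of models with $d\le(1-\delta)n$ and $\lambda_1\le1-\delta$.

The first case of (A.1), with concentration, gives the bound on $\mu_2$. For the bound on $\lambda$, couple different models through the same standard Gaussian matrix. Changing the population correlations by at most $r$ then changes the sample correlations by at most $Cr$. Lowering $\lambda_1$ to $\lambda_2$ and using the second case of (A.1) gives $\lambda_1-\lambda_2\ge c$.

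Suppose (A.1) fails. By concentration and the coupling, it still fails after all $\lambda_k$ are rounded down to a fixed, sufficiently fine grid. Group pairs with equal correlation into classes, and let the $|p-q|$ unmatched coordinates form one more class. Pass to a subsequence along which the same view is the larger one and each class size divided by $n$ converges.

Call pairs 1 and 2, and all classes of size $o(n)$, *exceptional*. Call the remaining coordinates the *bulk*. Let $\beta$ be the largest sample correlation of the bulk, or zero if there is none. Along a further subsequence, $\mu,\widehat\lambda_2,\beta$ have deterministic limits. Choose $x\ne\lim\beta$ with
$$\lim\widehat\lambda_2<x<\lim\mu .$$
We show that $xA-B$ has two negative eigenvalues with probability tending to one. This means $\widehat\lambda_2>x$, which is a contradiction.

*Case $x<\lim\beta$.* The bulk block of $xA-B$ has an eigenvalue below a negative constant. This block equals
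$$\tfrac{x-1}2\widehat\Sigma_b+\tfrac{x+1}2S\widehat\Sigma_bS,$$
where $\widehat\Sigma_b$ is the bulk sample covariance and $S=\operatorname{diag}(I,-I)$.

Realize the underlying standard Gaussian matrix as an off-diagonal block of a GOE matrix. After padding with zeros, and up to a convergent scalar factor, the display is a polynomial in that GOE matrix, two coordinate projections, $S$ and $\Sigma_b^{1/2}$. These deterministic matrices represent fixed elements of a finite direct sum of copies of $\mathbb C$ and $M_2(\mathbb C)$. Every summand has multiplicity asymptotically proportional to $n$, so they converge strongly. By (T5), the bulk block has a second negative eigenvalue, and hence so does $xA-B$.

*Case $x>\lim\beta$.* The bulk block is positive definite with bounded inverse. Its Schur complement is a quadratic form in the $o(n)$ exceptional columns, with a bounded matrix that is independent of them. By (T3), it is within $o_p(1)$ of a block-diagonal matrix. Pair $k$ has the block
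$$\begin{pmatrix}f_X&\lambda_kf_0\\ \lambda_kf_0&f_Y\end{pmatrix},$$
and an unmatched coordinate has the entry $f_X$ or $f_Y$. The numbers $f_X,f_Y,f_0$ do not depend on $k$.

The principal submatrix of $xA-B$ that defines $\mu$ has an eigenvalue below a negative constant. So does its Schur complement, and hence so does one of its blocks. In the first case of (A.1) this block does not belong to pair 1. In the second case, the blocks of pairs 1 and 2 are equal.

The smallest eigenvalue of the displayed block is nonincreasing in $\lambda_k$ and is at most $\min(f_X,f_Y)$. Therefore the blocks of pairs 1 and 2 each have an eigenvalue below a negative constant. The Schur complement, and hence $xA-B$, has two negative eigenvalues. ∎

## B Inference in proportional dimension

### B.1 Removing the leading pair

Let $E=[e_1,e_{p+1}]$, $\Xi=ZE$ and $Z_\circ=Z(I-EE^\top)$. Put $\mathbf E=I_3\otimes E$ and $\boldsymbol\Xi=I_3\otimes\Xi$, so that $\mathbf a=\mathbf E^\top\mathbf w$.

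A subscript $\circ$ means that $Z$ is replaced by $Z_\circ$, and that $G,L^{-1}$ are replaced by the inverses of $H_\circ,L_\circ$ on $E^\perp$. The scalars $z,\nu$ are left unchanged. Thus $\mathbf G_\circ$ is the inverse of $\mathbf Z_\circ^\top\mathsf K\mathbf Z_\circ$ on $\mathbf E^\perp$.

By (T1), $\|Z\|\le C$ and $\widehat\Sigma\succeq cI$. Hence $z\le1-c$ and
$$\|A^{-1/2}LA^{-1/2}-I\|\le z^2\le1-c.$$
With Lemma A.1, this shows that $\mathbf w,\mathbf G,\mathbf G_\circ,\Psi,\Psi_\circ$ are bounded. Solving the rows of (3.3) orthogonal to $\mathbf E$ gives the exact identities
$$\mathbf w=\mathbf E\mathbf a-\mathbf G_\circ\mathbf Z_\circ^\top\mathsf K\boldsymbol\Xi\mathbf a,\qquad\mathbf Z\mathbf w=\Psi_\circ\boldsymbol\Xi\mathbf a.\tag{B.1}$$

On the set where these norm bounds and the sample gap hold, the Davis–Kahan inequality shows that $w_1w_1^\top$ is Lipschitz in $Z$. The same then holds for $G$, $\nu$ and $\mathbf a\mathbf a^\top$. By (T2), $\nu$ and $\mathbf a\mathbf a^\top$ are within $O_\prec(\varepsilon)$ of deterministic values. Denote the center of $\nu$ by $\bar\nu$.

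**Lemma B.1 (Coefficients).** *The entries of $a_1$ lie in $[c,C]$. There is a deterministic $\bar{\mathbf a}$ such that*
$$|\widetilde\lambda-\lambda|+|\widetilde{\mathbf a}-\mathbf a|+|\mathbf a-\bar{\mathbf a}|\prec\varepsilon .$$

*Proof.* **Quadratic forms.** The vector $(\xi,\eta)$ has covariance $\mathsf C_\lambda$, with $\|\mathsf C_\lambda\|\le2/n$ and $\operatorname{tr}\mathsf C_\lambda\le4$. So for bounded $\mathcal F$-measurable $\mathsf F$, the matrix $\Xi^\top\mathsf F\Xi$ has conditional mean $\langle\mathsf F\rangle_\lambda$ and entries of variance $O(1/n)$.

Let $\mathsf F_\circ$ be $\mathsf K\Psi_\circ$ or $\Psi_\circ^\top\mathsf N\Psi_\circ$. It is Lipschitz in $(z,\nu)$, so these scalars can be replaced by their centers at a cost $O_\prec(\varepsilon)$. By (T4),
$$\boldsymbol\Xi^\top\mathsf F_\circ\boldsymbol\Xi=\langle\mathsf F_\circ\rangle_\lambda+O_\prec(\varepsilon).\tag{B.2}$$
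The same holds for the $z$-derivative of $\mathsf F_\circ$.

Modulo matrices of bounded rank, $G\equiv GH_\circ G_\circ\equiv GHG_\circ\equiv G_\circ$. Hence $\mathsf F-\mathsf F_\circ$ has bounded rank and norm, and
$$\langle\mathsf F\rangle_\lambda=\langle\mathsf F_\circ\rangle_\lambda+O(1/n).\tag{B.3}$$

**The first block.** The Schur complement
$$S=\Xi^\top(\mathsf H-\mathsf HZ_\circ G_\circ Z_\circ^\top\mathsf H)\Xi$$
is positive semidefinite because $H$ is, and $Sa_1=0$. Differentiating in $z$ and using (B.1) gives $a_1^\top S'a_1=w_1^\top Aw_1=2$.

We compute the bracket in the sample canonical basis of $Z_\circ$. A pair with correlation $\mu$ contributes the block traces
$$\frac1{z^2-\mu^2}\begin{pmatrix}z&\mu^2\\\mu^2&z\end{pmatrix}$$
to the paired part of $Z_\circ G_\circ Z_\circ^\top$. An unmatched direction contributes $1/z$ to the diagonal entry of its view. Multiply on both sides by $\left(\begin{smallmatrix}z&-1\\-1&z\end{smallmatrix}\right)$ and sum. By (B.2),
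$$S=\begin{pmatrix}s_X&-\lambda s_0\\-\lambda s_0&s_Y\end{pmatrix}+O_\prec(\varepsilon),\tag{B.4}$$
and likewise for $S'$, with $\mu_\ell$ in place of $\widehat\lambda_\ell$ in (3.1). The two lists interlace, and both lie below $z-c$ for $\ell\ge2$. Exchanging them therefore costs $O(1/n)$.

Positivity of $S$ gives $s_X,s_Y\ge-O_\prec(\varepsilon)$. Hence
$$s_0=zs_X+(1-z^2)\{1-(p-1)/n\}\ge c .$$
Since $a_1\ne0$, we have $\det S=0$, so $s_Xs_Y=\lambda^2s_0^2+O_\prec(\varepsilon)$. As $\lambda\ge c$, it follows that $s_X,s_Y\in[c,C]$ and $\widetilde\lambda-\lambda\prec\varepsilon$.

The equation $Sa_1=0$ shows that $s_Xa_{1X}^2$, $s_Ya_{1Y}^2$ and $\lambda s_0a_{1X}a_{1Y}$ agree up to $O_\prec(\varepsilon)$. The identity $a_1^\top S'a_1=2$ shows that they are of order one and equal $\omega+O_\prec(\varepsilon)$. With our orientation, this proves the claims on $a_1$ and $\widetilde a_1$. Since $a_{1X}\ge c$, concentration of $\mathbf a\mathbf a^\top$ gives that of $\mathbf a$.

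**The other blocks.** For $\mathbf b\in\mathbb R^6$, put
$$\mathbf y=\mathbf E\mathbf b-\mathbf G_\circ\mathbf Z_\circ^\top\mathsf K\boldsymbol\Xi\mathbf b,\qquad
\mathbf S\mathbf b=\big(\mathbf E^\top\mathbf Z^\top\mathsf K\mathbf Z\mathbf y,\ w_1^\top Ay_3\big)\in\mathbb R^7 .$$
Then $\mathbf S\mathbf a=0$ by (3.3). By (B.1)–(B.3) and the first block, criterion (3.4) equals $|\widetilde{\mathbf S}\mathbf b|^2$ for a matrix with $\widetilde{\mathbf S}-\mathbf S\prec\varepsilon$.

If $b_1=0$, then $y_1=0$. The vector $\mathbf Z^\top\mathsf K\mathbf Z\mathbf y$ lies in the range of $\mathbf E$, so
$$|\mathbf S\mathbf b|^2=|Ly_2|^2+|Hy_3-By_2|^2+(w_1^\top Ay_3)^2\ge c|\mathbf y|^2\ge c|\mathbf b|^2 .$$
Here we used $y_3=GHy_3+\frac12w_1w_1^\top Ay_3$. The least-squares problem is therefore well conditioned. Its residual at $(\widetilde a_1,a_2,a_3)$ is $O_\prec(\varepsilon)$, which gives $\widetilde{\mathbf a}-\mathbf a\prec\varepsilon$. ∎

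### B.2 The variance and its estimation

From now on, a bar denotes the $\circ$-version of a quantity with $(z,\nu,\widetilde{\mathbf a},\widetilde\lambda)$ replaced by $(\bar z,\bar\nu,\bar{\mathbf a},\lambda)$. Barred quantities are $\mathcal F$-measurable. Define
$$\mathcal L(t)=-\sqrt n\,\bar{\mathbf r}_t^\top\boldsymbol\Xi\bar{\mathbf a}.$$
Given $\mathcal F$, its law is exactly $N(0,\bar\sigma^2(t))$.

**Lemma B.2 (Variance).** *Uniformly in $t\in[0,1]$,*
$$\widehat\sigma^2(t)-\bar\sigma^2(t)\prec\varepsilon+|\theta|.$$
*Both variances are at most $C$. If $|\theta|\le1/2$, then $\bar\sigma^2(t)\ge c$.*

*Proof.* **Consistency.** For bounded matrices, write $M\simeq\bar M$ if $|(M-\bar M)f|\prec\varepsilon$ for each bounded $\mathcal F$-measurable $f\in E^\perp$. The barred matrices map such vectors to such vectors. So the relation is preserved by sums and products.

For bounded deterministic $\mathsf F$,
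$$(Z^\top\mathsf FZ-Z_\circ^\top\mathsf FZ_\circ)f=E\,\Xi^\top\mathsf FZ_\circ f\prec\varepsilon .$$
Thus the relation holds for $A,B,D,H,L^\top$. It holds for $L^{-\top}$ by the inverse identity.

For $G$, note that $f=H\bar Gf+O_\prec(\varepsilon)$. Multiplying by $w_1^\top$ gives $w_1^\top f\prec\varepsilon$ for every such $f$. Multiplying by $G$ then gives
$$Gf=\bar Gf-\tfrac12w_1w_1^\top A\bar Gf+O_\prec(\varepsilon)=\bar Gf+O_\prec(\varepsilon).$$

Apply these relations to $h_\circ$ and use Lemma B.1. We get $\mathbf r_t-\bar{\mathbf r}_t\prec\varepsilon+|\theta|$, uniformly in $t$ because both vectors are affine in $t$. Since $\|\mathsf C_\lambda\|\le2/n$ and $\|\mathsf C_{\widetilde\lambda}-\mathsf C_\lambda\|\prec\varepsilon/n$, the consistency statement and the upper bounds follow.

**Lower bound.** Write
$$\bar{\mathbf r}_t^\top\boldsymbol\Xi\bar{\mathbf a}=\phi^\top\xi+\psi^\top\eta$$
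with $\mathcal F$-measurable $\phi,\psi$. Split $\phi$ into its paired and unpaired parts $\phi_P,\phi_U$. Split the $X$-block of $Z_\circ$ into $X_P,X_U$ in the same way. Then $\bar\sigma^2(t)\ge(1-\lambda)|\phi_P|^2$.

The vector $\mathbf Z_\circ^\top\bar{\mathbf r}_t$ is the projection of $\bar{\mathbf h}_t$ onto $\mathbf E^\perp$. Summing its three blocks with weights $\bar a_{iX}$ gives
$$X_P^\top\phi_P+X_U^\top\phi_U=h_\circ .$$
Unpaired rows enter $\mathsf K$ only through $\mathsf D$. Hence $\phi_U=-X_Ug$, where $g$ is the $X$-part of the bounded vector $t(1-\bar z^2)\bar L^{-\top}\bar B\bar Gh_\circ$. Formula (2.1), applied to $Z_\circ$ with $f=h_\circ$, shows that $g^\top h_\circ\ge0$.

Put $U=X_U^\top X_U$ and $r=|h_\circ+Ug|=|X_P^\top\phi_P|$. Then
$$|Ug|^2\le Cg^\top Ug\le Cg^\top(h_\circ+Ug)\le Cr .$$
Thus $|h_\circ|\le r+\sqrt{Cr}$. If $|\theta|\le1/2$, this forces $r\ge c$, and so $|\phi_P|\ge c$. ∎

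### B.3 Proof of Theorem 3.1

By (B.1),
$$\widehat\theta(t)=\mathbf h_t^\top\mathbf E\mathbf a-\mathbf h_t^\top\mathbf G_\circ\mathbf Z_\circ^\top\mathsf K\boldsymbol\Xi\mathbf a .$$
By Lemma B.1, the first term is $\theta\{1+O_\prec(\varepsilon)\}$.

For the second term, regard $(e_i\otimes h)^\top\mathbf G_\circ\mathbf Z_\circ^\top\mathsf K\boldsymbol\Xi$ as a function of $(z,\nu)$. At $(\bar z,\bar\nu)$, its value and first derivatives are conditionally Gaussian and are $O_\prec(\varepsilon)$. Its second derivatives are bounded nearby. Taylor's formula and Lemma B.1 give, uniformly in $t$,
$$\sqrt n\{\widehat\theta(t)-\theta\}=\mathcal L(t)+O_\prec(\varepsilon+|\theta|).\tag{B.5}$$
Together with Lemma B.2 and the definition of $\widehat t$, this proves (b).

For (a), we may assume that $(\varepsilon+|\theta|)\log^Cn$ is small. Let $\bar t$ minimize $\bar\sigma^2(t)+t^2/\log n$ on $[0,1]$. This quadratic has second derivative at least $2/\log n$, and its coefficients are estimated with error $O_\prec(\varepsilon+|\theta|)$. Hence $\widehat t-\bar t\prec\varepsilon+|\theta|$, and
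$$\sqrt n(\widehat\theta-\theta)/\widehat\sigma=\mathcal L(\bar t)/\bar\sigma(\bar t)+O_\prec(\varepsilon+|\theta|).$$
Since $\bar t$ is $\mathcal F$-measurable, the leading term is conditionally standard normal. Its density is bounded, which proves (a).

For (c), the condition $d=o(n)$ makes all blocks of the paired and scaled unpaired moment matrices converge in norm to their means. Hence, in probability,
$$D\to0,\qquad z-\lambda\to0,\qquad\nu\to0,\qquad\mathbf a\to(1,1,0,0,0,0).$$
Let a star denote the population value of a matrix on $E^\perp$, and put $\zeta=(\xi,\eta)$. Evaluating $\mathsf H,\mathsf D$ at $z=\lambda$, we obtain $\mathcal L(t)=\mathcal L_0+t\mathcal L_1+o_p(1)$, where
$$\mathcal L_0=-\sqrt n\,h_\circ^\top G_*Z_\circ^\top\mathsf H\zeta,\qquad
\mathcal L_1=\sqrt n\,h_\circ^\top G_*B_*L_*^{-1}Z_\circ^\top\mathsf D\zeta .$$
The conditional covariance of $(\mathcal L_0,\mathcal L_1)$ differs from the unconditional one by $o_p(1)$.

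Here $\mathcal L_0$ is the normalized average of the influence function for the contrast $h_\circ$. By (2.1), $\mathcal L_1$ is the population augmentation of Tran and Li. Their Proposition 2.2 and Appendix A show that this augmentation minimizes the variance among all marginal augmentations, and in particular among its multiples. So $\operatorname{Cov}(\mathcal L_0+\mathcal L_1,\mathcal L_1)=0$.

Put $v=\operatorname{Var}(\mathcal L_0+\mathcal L_1)$ and $v_1=\operatorname{Var}\mathcal L_1$. Then, uniformly in $t$,
$$\widehat\sigma^2(t)=v+(1-t)^2v_1+o_p(1),$$
and $v\ge c$ for large $n$ by Lemma B.2. The definition of $\widehat t$ gives $(1-\widehat t)^2v_1\to0$ in probability. Hence $\widehat\sigma^2=v+o_p(1)$ and $\sqrt n\{\widehat\theta-\widehat\theta(1)\}=o_p(1)$.

By (2.1) and $D\to0$, both $\widehat\theta(1)$ and the Tran–Li estimator of $\theta$ have the form
$$\{1+o_p(1)\}h^\top w_1+\{1+o_p(1)\}h^\top w_3.$$
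By (B.5), $h^\top w_1$ and $h^\top w_3$ are $O_p(n^{-1/2})$. Finally, their variance estimator is a locally Lipschitz function of $\widehat\Sigma$ that equals $v$ at $\Sigma$ (their Appendix B.1). This proves (c). ∎

## C Inference with more variables than pairs

### C.1 Proof of Theorem 3.3

Use the notation of Section 3.4. A subscript $\circ$ now means that the columns $\xi,\eta$ are deleted and $h$ is replaced by $h_\circ$. The scalars $p/n$ and $\kappa$ are unchanged. Put
$$\Delta=\varepsilon\sqrt{q+\log(1/\varepsilon)}.$$
Since $q\varepsilon^2\le\sqrt{c_0}+c_0$, we can make $\Delta$ as small as needed by choosing $c_0$.

**Step 1: norm bounds.** After rotating unmatched coordinates, an $X$-side contrast is supported on the first $q'=\min(p,q+1)$ coordinates. Let $\mathbb X_1$ hold these columns, and let $\Pi_0$ project onto the other $p_0=p-q'$ columns. This is a uniformly random projection, independent of $(\mathbb X_1,\mathbb Y)$. Put
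$$P_0=(n_XJ\Pi_0J^\top-p_0I)/n.$$
We claim that
$$\|P_0\|\le C\sqrt n\,\varepsilon,\qquad|\operatorname{tr}_nP_0|\le\varepsilon,\qquad\operatorname{tr}_nP_0^2\ge cn\varepsilon^2\ \text{ if }p\ge Cn.\tag{C.1}$$

For a fixed unit vector $x$, we have $|n_Xx^\top\Pi_0x-p_0|\le C(\sqrt{ps}+s)$ with probability at least $1-2e^{-s}$ (Dasgupta and Gupta, 2003). A net of the unit sphere of $\mathbb R^n$ gives the first bound.

The diagonal entries of $\Pi_0$ are exchangeable with a fixed sum, so they are nonpositively correlated. Each has variance at most $2p/n_X^2$. Hence $\operatorname{Var}(\operatorname{tr}P_0)\le2p/n$, and Chebyshev's inequality gives the second bound.

Given its diagonal entry $\pi_i$, the rest of column $i$ of $\Pi_0$ is uniform on a sphere of squared radius $\pi_i(1-\pi_i)$. Suppose $p\ge Cn$. With probability $1-Ce^{-cn}$, this squared radius is at least $cp/n_X$, and the paired coordinates carry a fraction at least $cn/n_X$ of it. Then $|P_0e_i|^2\ge cp/n$. A union bound over $i\le n$ gives the third bound.

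Put $V=(I-\Pi_0)\mathbb X_1$, $U=JV$ and $S=(n/n_X)V^\top V$. Then
$$P=P_0-(q'/n)I+US^{-1}U^\top,$$
and the same formula holds for $P_\circ$ with the first column deleted. Also,
$$T_0:=J(I-\Pi_0)J^\top=(1-p_0/n_X)I-(n/n_X)P_0.$$
By (C.1), $\operatorname{tr}_nT_0=\kappa+O(\Delta)$ and $\operatorname{tr}_n(P_0T_0)=O(1)$.

Apply (T3) conditionally on $\Pi_0$, completing $\mathbb Y$ with unobserved rows. With $\Lambda$ the $q\times q'$ diagonal matrix of correlations,
$$S=\kappa I+O(\Delta),\quad U^\top U=\kappa I+O(\Delta),\quad\mathbb Y^\top\mathbb Y=I+O(\Delta),\quad\mathbb Y^\top U=\kappa\Lambda+O(\Delta),$$
$$\mathbb Y^\top P_0\mathbb Y=O(\Delta),\qquad\mathbb Y^\top P_0U=O(1),\qquad\mathbb Y^\top P_0^2\mathbb Y=(\operatorname{tr}_nP_0^2)I+O(\Delta n\varepsilon^2).$$
Therefore $\mathbb Y^\top P\mathbb Y=\kappa\Lambda\Lambda^\top+O(\Delta)$. So $z=\kappa\lambda^2+O(\Delta)$ and $\|G\|\le C$. After a choice of sign, the coefficient $b$ of $\eta$ in $f$ is $1+O(\Delta)$.

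Since $P_\circ\preceq P$, the spectrum of $Q_\circ P_\circ Q_\circ$ lies below $\kappa\lambda_2^2+O(\Delta)$. Let
$$\mathcal I=[\kappa\lambda^2-\delta^2/2,\ \kappa\lambda^2+\delta^2/2].$$
For $x\in\mathcal I$, the inverse $G_\circ(x)$ of $x-Q_\circ P_\circ Q_\circ$ on the range of $Q_\circ$ has eigenvalues in $[c,C]$. We also obtain
$$\|P\|+\|P_\circ\|\le C\sqrt n\,\varepsilon,\qquad\operatorname{tr}_nP_\circ=O(\Delta),\qquad\|Q_\circ P_\circ Q_\circ\|\le C,$$
$$|P_\circ y|\ge(c\sqrt n\,\varepsilon-C)|y|\quad\text{for }y\text{ in the range of }Q_\circ.\tag{C.2}$$

On the $X$-side, $k_\circ=V_\circ(V_\circ^\top V_\circ)^{-1}h_\circ$ and $\ell_\circ=U_\circ S_\circ^{-1}h_\circ$. Under the null, this gives
$$|k_\circ|^2\asymp n/n_X,\qquad|\ell_\circ|\asymp1,\qquad|Q_\circ P_\circ\ell_\circ|\le C.\tag{C.3}$$
On the $Y$-side, $|\ell_\circ|\asymp1$ under the null as well. For every $\theta$, the vectors $k,\ell,k_\circ,\ell_\circ$ are bounded.

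**Step 2: scalar equations.** Put
$$\rho=R_\circ\xi,\qquad\kappa_*=\frac n{n_X}|(I-\Pi_\circ)\xi|^2=\kappa+O_\prec(n^{-1/2}),\qquad a=\rho^\top f/\kappa_* .$$
Then $P=P_\circ+\rho\rho^\top/\kappa_*$ and $|\rho|+|a|\le C$. The eigenvector equation reads $Q\{(P_\circ-z)f+a\rho\}=0$. Its projection onto the range of $Q_\circ$ gives
$$f=aG_\circ\rho+bF_\circ\eta,\tag{C.4}$$
with $G_\circ,F_\circ$ evaluated at $z$. The definition of $a$, and the inner product of the eigenvector equation with $(I-Q_\circ)\eta$, give
$$a(\kappa_*-\rho^\top G_\circ\rho)=b\,\rho^\top F_\circ\eta,\qquad b\,\eta^\top(I-Q_\circ)(z-P_\circ)F_\circ\eta=a\,\rho^\top F_\circ\eta .$$
A third equation is $|f|^2=1$.

Given $\mathcal F$, we have $\operatorname{Cov}\rho=T_\circ/n$, $\operatorname{Cov}(\rho,\eta)=\lambda T_\circ/n$ and $\operatorname{Cov}\eta=I/n$. Expand the matrices of the quadratic forms in the three equations, and their $x$-derivatives, into products. Each product has at most two factors $P_\circ$. If it has two, it also contains $G_\circ$ and has rank at most $q$. Its Frobenius norm is therefore at most
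$$C(n\varepsilon+\sqrt q\,n\varepsilon^2)\le Cn\varepsilon .$$
By (T4), all these forms are within $O_\prec(\varepsilon)$ of their conditional means, uniformly on $\mathcal I$. Thus, up to $O_\prec(\varepsilon)$ and with $\circ$-quantities throughout,
$$s_Xa=\lambda s_0b,\qquad s_Yb=\lambda s_0a,$$
$$a^2\operatorname{tr}_n(G^2T)+2\lambda ab\operatorname{tr}_n(F^\top GT)+b^2\operatorname{tr}_n(F^\top F)=1.\tag{C.5}$$

The same rank bounds show that, up to $O(\Delta)$ in $C^1(\mathcal I)$, we have $s_X=s_0=\kappa$ and $s_Y=x$, and the last three traces are $0,0,1$. In particular,
$$s_Xs_Y-\lambda^2s_0^2=\kappa(x-\kappa\lambda^2)+O(\Delta)\quad\text{in }C^1(\mathcal I).$$
This function has a unique root $\bar z$, its slope is at least $c$, and its value at $z$ is $O_\prec(\varepsilon)$. So (C.5) has an exact $\mathcal F$-measurable solution $(\bar z,\bar a,\bar b)$ with $\bar a,\bar b\in[c,C]$ and
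$$|z-\bar z|+|a-\bar a|+|b-\bar b|\prec\varepsilon .$$
Bars now denote $\circ$-quantities at $\bar z$. The first two equations show that $(\bar a^2,\lambda\bar a\bar b,\bar b^2)$ is proportional to $(1/\bar s_X,1/\bar s_0,1/\bar s_Y)$.

The differences $P-P_\circ$, $Q-Q_\circ$ and $T-T_\circ$ have rank one and bounded norm. As in (B.3), $G-G_\circ(z)$ has bounded rank and norm. These replacements change each normalized trace above by at most $C\varepsilon^2$. Hence $s_X,s_Y,s_0$ and the normalized traces in (3.5) are within $O_\prec(\varepsilon)$ of their barred versions.

**Step 3: linearization.** The formula for adding one column to a regression gives, on the $X$-side,
$$k=k_\circ+(\theta-\xi^\top k_\circ)\frac{(I-\Pi_\circ)\xi}{|(I-\Pi_\circ)\xi|^2},\qquad
\ell=\ell_\circ+(\theta-\xi^\top k_\circ)\frac\rho{\kappa_*}.\tag{C.6}$$
On the $Y$-side it gives
$$\ell=\ell_\circ+(\theta-\eta^\top\ell_\circ)\frac{(I-Q_\circ)\eta}{|(I-Q_\circ)\eta|^2}.\tag{C.7}$$
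Combining these with (C.4),
$$\ell^\top f=\theta a+a\,\phi_\circ^\top\xi+b\,\psi_\circ^\top\eta,\tag{C.8}$$
with $\theta b$ in place of $\theta a$ on the $Y$-side.

Let $\tau=1+\sqrt n\,\varepsilon|Q_\circ\ell_\circ|$. The vectors $\phi_\circ,\psi_\circ$ and their first two $x$-derivatives have norm at most $C\tau$. Under the null, (T4) and Step 2 give
$$\ell^\top f=\bar a\,\bar\phi^\top\xi+\bar b\,\bar\psi^\top\eta+O_\prec(\varepsilon\tau/\sqrt n).\tag{C.9}$$
Given $\mathcal F$, the leading term is centered normal with variance
$$\bar v=n^{-1}\big(\bar a^2|\bar\phi|^2+2\lambda\bar a\bar b\,\bar\psi^\top J\bar\phi+\bar b^2|\bar\psi|^2\big).$$
By (C.5), $1/\bar v$ is exactly the barred version of the fraction in (3.5).

**Step 4: the null variance is of order $\tau^2/n$.** Since $\lambda\le1-\delta$, it suffices to prove $|\bar\phi|+|\bar\psi|\ge c\tau$. Put $g=\bar G\ell_\circ$, so that $|g|\asymp|Q_\circ\ell_\circ|$. The vector $\bar\psi-P_\circ g$ is bounded, so (C.2) gives $|\bar\psi|\ge c\tau-C$. It remains to show $|\bar\phi|+|\bar\psi|\ge c$.

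On the $Y$-side, $Q_\circ\bar\psi=-\ell_\circ$, which suffices. On the $X$-side, $R_\circ k_\circ=0$, so
$$|\bar\phi|^2=g^\top T_\circ g+|k_\circ|^2\ge(\kappa|g|^2-Cn/n_X)_++cn/n_X\ge c|g|^2 .$$
By (C.3),
$$\ell_\circ^\top\bar\psi=\ell_\circ^\top(I-Q_\circ)(\ell_\circ+P_\circ g)\ge|\ell_\circ|^2-C|g| .$$
These two inequalities give the claim.

**Step 5: estimating the null variance.** By (C.6) and (C.7), $|\ell-\ell_\circ|\prec n^{-1/2}$, and on the $X$-side $|k-k_\circ|\prec n^{-1/2}$. For any $\mathcal F$-measurable $y$, the rank-one formulas for the projections give
$$|(P-P_\circ)y|+|(Q-Q_\circ)y|+|(R-R_\circ)^\top y|\prec n^{-1/2}|y|.\tag{C.10}$$
Consequently,
$$Q(z-P)g=Q_\circ\ell_\circ+(z-\bar z)g-(Q-Q_\circ)P_\circ g-Q(P-P_\circ)g=Q_\circ\ell_\circ+O_\prec(\varepsilon|g|).$$
Apply $G$. The left side becomes $g-ff^\top g$, and $f^\top g\prec\varepsilon|g|$ by (C.4) and (T4). Also $GQ_\circ\ell_\circ=G\ell+O_\prec(n^{-1/2})$. Hence
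$$|G\ell-g|\prec n^{-1/2}+\varepsilon|g|\asymp\tau/\sqrt n .$$
Using $\|P\|\le C\sqrt n\,\varepsilon$ and (C.10) again, we obtain $|\phi-\bar\phi|+|\psi-\bar\psi|\prec\varepsilon\tau$.

By Steps 2 and 4, the fraction in (3.5) equals $\{1+O_\prec(\varepsilon)\}/\bar v$. By (C.9), a signed square root of $W^{\rm pool}$ is therefore a standard normal variable plus $O_\prec(\varepsilon)$. This proves the bound under the null.

For general $\theta$, (C.8) and (T4) give $|\ell^\top f|\ge c|\theta|-O_p(\varepsilon)$. The numerator of the fraction in (3.5) is of order $n$. Its denominator is at most $Cn\varepsilon^2$. The denominator is positive because $s_Xs_Y<s_0^2$ and $(\phi,\psi)\ne0$: we have $\Pi\phi=-k$ on the $X$-side and $Q\psi=-\ell$ on the $Y$-side. Thus $W^{\rm pool}\ge c(\ell^\top f)^2/\varepsilon^2$, which proves consistency. ∎

### C.2 Proof of Proposition 3.4

Draw $u,v$ independently and uniformly from the unit spheres orthogonal to $e_1$. The unpaired observations and the first coordinates of the pairs have the same law in all the models, and they are independent of the remaining data. Let $\mathcal R$ be the likelihood ratio of the null mixture to the alternative. Mehler's expansion of the bivariate normal density gives
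$$\mathbb E\mathcal R^2=\mathbb E(1-x)^{-n},\qquad x=\tfrac14(u^\top u')(v^\top v'),$$
where $(u',v')$ is an independent copy of $(u,v)$.

Put $r=\operatorname{artanh}x$. Then $|r|\le2|x|$ and $(1-x)^{-1}=e^r\cosh r$. Since $x$ is symmetric,
$$\mathbb E\mathcal R^2=\mathbb E\{\cosh^n(r)\cosh(nr)\}\le\mathbb E\cosh(2nr)\le\mathbb E\exp\{n(u^\top u')(v^\top v')\}.$$

Let $s=n^2/\{(p-1)(q-1)\}$. The proposition is trivial if $s\ge1/4$, so assume $s<1/4$. The even moments of $\sqrt{p-1}\,u^\top u'$ and $\sqrt{q-1}\,v^\top v'$ are at most those of a standard normal variable. Hence
$$\mathbb E\mathcal R^2\le(1-s)^{-1/2}\le1+s .$$
The total variation distance between the null mixture and the alternative is at most $\sqrt s/2$. The test rejects with probability at most $\alpha$ under the mixture, so its power is at most $\alpha+\sqrt s/2$. ∎
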